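\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\Kinf}{\mathcal{K}_{\inf}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pscr}{\mathcal{P}}
\newcommand{\Zscr}{\mathcal{Z}}
\newcommand{\Wscr}{\mathcal{W}}
\newcommand{\Bscr}{\mathcal{B}}
\newcommand{\Gscr}{\mathcal{G}}
\newcommand{\Kscr}{\mathcal{K}}
\newcommand{\pa}{\mathrm{par}}

\title{Best-of-Both-Worlds Bandit Regret Bounds with Optimal Constants Based on Skew Jensen-Shannon Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a multi-armed bandit problem, rewards may be independent and identically distributed (i.i.d.), or they may be chosen by an adversary. A best-of-both-worlds policy has regret of order $\log T$ in the first case and $\sqrt{T}$ in the second, without being told which case applies. The best known guarantees for such policies exceed the Lai-Robbins lower bound by a factor of about two or more, and Zimmert and Seldin \cite{zimmert2021} left open whether this factor can be removed. This work shows that it can, at no first-order cost in the adversarial case. Any policy with adversarial pseudo-regret at most $U(T)$ can be converted into a policy that $(i)$ has adversarial pseudo-regret at most $U(T)+g(T)$ at every horizon, for any prescribed $g$ growing faster than $\log T$; and $(ii)$ attains the exact Lai-Robbins constant, in the form of Burnetas and Katehakis, on every i.i.d. instance with rewards in $[0,1]$. Ties between optimal arms are allowed, and the conversion does not use the horizon. The construction measures information by the divergence from a mixture of two distributions with a free mixing weight, as done by Jose and Simeone \cite{jose2020} for transfer learning. We also halve the leading constant of \cite{zimmert2021} for stochastically constrained adversaries, and close with a Bernoulli example.
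\end{abstract}

\section{Introduction}
In a $K$-armed bandit problem, a learner selects one arm in each of $T$ rounds and observes the reward of that arm only. Its \textit{regret} is its expected shortfall with respect to the best fixed arm. Two models of the rewards have been studied at length. In the \textit{stochastic} model, the rewards of each arm are i.i.d. The optimal regret then grows as $\Gamma\log T$, where the instance-dependent constant $\Gamma$ was identified by Lai and Robbins \cite{lai1985} and by Burnetas and Katehakis \cite{burnetas1996}. In the \textit{adversarial} model, the rewards are arbitrary, and the minimax regret is of order $\sqrt{KT}$ \cite{auer2002,audibert2009}.

The policies known to attain $\Gamma$ for bounded rewards, such as those of \cite{honda2010,garivier2022}, rely on the i.i.d. assumption. Bubeck and Slivkins \cite{bubeck2012} initiated the study of \textit{best-of-both-worlds} policies, which perform well under both models. After improvements in \cite{seldin2014,auer2016,wei2018}, Zimmert and Seldin \cite{zimmert2021} showed that the Tsallis-INF policy has the optimal order of regret in both. Its adversarial regret is $2\sqrt{KT}+O(K\log T)$, and the leading term of its stochastic bound is $\sum_b(\log T)/\Delta_b$, where $\Delta_b$ is the gap of a suboptimal arm $b$. Their assumption of a unique optimal arm was removed by Ito \cite{ito2021}.

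Since $\Gamma\le\sum_b1/(2\Delta_b)$, this bound is at least twice the optimum. Zimmert and Seldin left open whether the factor of two can be closed by a better upper bound, or whether a stronger lower bound holds once adversarial rewards are admitted. Ito \emph{et al.} \cite{ito2022} obtained a bound that adapts to the variances of the arms, again with a leading constant of about twice the corresponding lower bound. Dann \emph{et al.} \cite{dann2023} gave reductions that turn adversarial policies satisfying a stability condition into best-of-both-worlds policies, at the cost of constant factors in both regimes. To the best of our knowledge, no policy with $O(\sqrt{T})$ adversarial regret has been shown to attain $\Gamma$.

There is reason to suspect that robustness has a price. An adversary can imitate an i.i.d. instance for a long time and then improve a poor arm. A robust policy must therefore keep checking the poor arms, while the Lai-Robbins constant leaves it only the samples that are already needed to rule out i.i.d. alternatives. In fact, if the comparison arm may be chosen after an adaptive adversary has played, logarithmic stochastic regret is incompatible with $O(\sqrt{T})$ adversarial regret \cite{auer2016}. We thus follow \cite{zimmert2021} in using pseudo-regret, which is the usual expected regret when the reward sequence is fixed in advance.

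\subsection{Contributions}
We show that, to first order, there is no price in either regime. Starting from an \textit{arbitrary} adversarial policy, we construct a policy that attains $\Gamma$ on every i.i.d. instance and whose adversarial bound is larger only by an additive term, which may be taken to be $\log^2T$. For a known horizon, this gives regret $(1+o(1))\Gamma\log T$ together with $(1+o(1))$ times the exact minimax regret. For the stochastically constrained adversaries of \cite{wei2018}, the same policy has leading constant $\sum_b1/(2\Delta_b)$.

Our starting point is the work of Jose and Simeone \cite{jose2020} on transfer learning. To compare two distributions whose Kullback-Leibler (KL) divergence may be infinite, they change measure to a mixture of the two, and treat the mixing weight as a parameter separate from the weights placed on the two KL terms. This extends the Jensen-Shannon (JS) divergence \cite{lin1991}. We use the same device to compare an i.i.d. hypothesis with the pool of \textit{all} hypotheses, stochastic or adversarial, that favor a given competing arm. The mixing odds are of order $t$ times the odds of the two hypotheses. The total information that can be collected up to round $t$ is then $\log t+O(1)$, which is the Lai-Robbins allowance. Because the alternatives are pooled, this allowance is spent once per arm, and the same samples serve both purposes.

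Three further ingredients come from earlier work. Weighing regret against information is the principle of information-directed sampling \cite{russo2018,kirschner2021}. Turning such an inequality into a policy by a minimax argument in each round follows exploration by optimization \cite{lattimore2021,foster2022}. Keeping a vector of accounts inside a convex set is in the spirit of Blackwell's approachability \cite{blackwell1956}.

Our result concerns what is attainable. The stochastic guarantee has large lower-order terms, and the policy solves in each round a convex program whose size is at least exponential in $K$. We do not claim an efficient replacement for Tsallis-INF.

\section{Problem Formulation}
Fix $K\ge2$ and let $[K]=\{1,\dots,K\}$. In round $t$, an \textit{environment} $e$ draws a reward vector $Y_t\in[0,1]^K$ from a distribution that may depend on the past $(A_s,Y_s)_{s<t}$. A \textit{policy} $\pi$ draws an arm $A_t$ from a distribution that may depend on $(A_s,Y_{s,A_s})_{s<t}$. The two draws are independent given the past. The pseudo-regret, or regret for short, is
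\begin{align}
\Reg_T(\pi,e)=\max_{b\in[K]}\Ebb\biggl[\sum_{t=1}^T(Y_{t,b}-Y_{t,A_t})\biggr].
\end{align}
Logarithms are natural, and $m(P)$ denotes the mean of a distribution $P$ on $[0,1]$.

Let $\Theta$ be the set of tuples $\nu=(\nu_1,\dots,\nu_K)$ of distributions on $[0,1]$. An environment is \textit{stochastic with label} $\nu\in\Theta$ if the vectors $Y_t$ are drawn i.i.d., independently of the past, with marginals $\nu_a$. We then write $\mu^*=\max_am(\nu_a)$ and $\Delta_b=\mu^*-m(\nu_b)$, and define
\begin{align}
\Kinf(\nu_b,\mu^*)&=\inf\{\KL(\nu_b\|R):m(R)\ge\mu^*\},\label{eq:kinf}\\
\Gamma(\nu)&=\sum_{b:\Delta_b>0}\frac{\Delta_b}{\Kinf(\nu_b,\mu^*)},
\end{align}
where $R$ ranges over distributions on $[0,1]$.\footnote{Requiring $m(R)>\mu^*$ gives the same value when $\Delta_b>0$. If $\mu^*<1$, replacing $R$ by $(1-\eta)R+\eta\delta_1$ adds at most $-\log(1-\eta)$ to the divergence. If $\mu^*=1$, both infima are infinite.} The lower bound of \cite{lai1985,burnetas1996} states that a policy with regret $o(T^s)$ for all $s>0$ in all stochastic environments satisfies
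\begin{align}
\liminf_{T\to\infty}\frac{\Reg_T(\pi,e)}{\log T}\ge\Gamma(\nu)\label{eq:LR}
\end{align}
whenever $e$ is stochastic with label $\nu$.

Let $\Gscr=\{\Delta\in[0,1]^K:\min_a\Delta_a=0\}$. An environment is \textit{stochastically constrained with label} $\Delta\in\Gscr$ if the conditional mean of $Y_{t,a}-Y_{t,b}$ given the past equals $\Delta_b-\Delta_a$ for all $t,a,b$. The gaps are thus fixed, while the reward distributions may vary adversarially. We set
\begin{align}
\Gamma(\Delta)=\sum_{b:\Delta_b>0}\frac1{2\Delta_b}.\label{eq:gammadelta}
\end{align}
A \textit{label} $\sigma$ is an element of the disjoint union of $\Theta$ and $\Gscr$. Every label has a gap vector, denoted by $\Delta$.

\section{Skew JS Divergence-Based Bounds on Regret}
In this section, we state the regret bounds and then describe the policy that attains them. The policy uses a given \textit{base policy} $\pi_0$, about which we need only the following.
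\begin{assumption}\label{assum:base}
There is a function $U$ such that $\Reg_T(\pi_0,e)\le U(T)$ for all environments $e$ and all $T\ge1$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $g\ge0$ satisfy $g(T)/\log T\to\infty$. There is a function $\beta(\sigma,T)$, determined by $K$ and $g$, with
\begin{align}
\limsup_{T\to\infty}\frac{\beta(\sigma,T)}{\log T}\le\Gamma(\sigma)\quad\mbox{for every label }\sigma,\label{eq:beta}
\end{align}
such that the following holds. Under Assumption~\ref{assum:base}, the policy $\pi$ of Section~\ref{sec:policy} satisfies, for all $T\ge1$,
\begin{align}
\Reg_T(\pi,e)&\le U(T)+g(T)&&\mbox{for every }e,\label{eq:adv}\\
\Reg_T(\pi,e)&\le\beta(\sigma,T)&&\mbox{if $e$ has label }\sigma.\label{eq:sto}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The bound \eqref{eq:adv} is non-asymptotic and has no hidden dependence on $K$. The bound \eqref{eq:sto} makes $\pi$ subject to \eqref{eq:LR}, which it matches. The constant \eqref{eq:gammadelta} is also optimal in the limit of small gaps, since Bernoulli arms with means $1/2-\Delta_b$ have $\Kinf=2\Delta_b^2+O(\Delta_b^4)$.

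By \cite[Thm.~1]{zimmert2021}, Tsallis-INF with reduced-variance estimators satisfies Assumption~\ref{assum:base} with $U(T)=2\sqrt{KT}+O(K\log(2T))$. Taking it as the base policy gives the following.
\begin{corollary}
There is a policy that does not use the horizon, has regret at most $2\sqrt{KT}+O(K\log(2T))+\log^2T$ in every environment, and satisfies
\begin{align}
\lim_{T\to\infty}\frac{\Reg_T(\pi,e)}{\log T}=\Gamma(\nu)
\end{align}
in every stochastic environment with label $\nu$.
\end{corollary}

If the horizon is known, the adversarial constant can be made optimal as well. Let $V_T=\inf_\pi\sup_e\Reg_T(\pi,e)$.
\begin{corollary}
There are policies $\pi_T$ such that $\sup_e\Reg_T(\pi_T,e)=(1+o(1))V_T$, and such that $\Reg_T(\pi_T,e)\le(\Gamma(\sigma)+o(1))\log T$ for every $e$ with label $\sigma$.
\end{corollary}
\begin{IEEEproof}
For each $T$, apply Theorem~\ref{thm:main} with $g=\log^2$ to a base policy with $U(T)=V_T+1$ and $U(T')=T'$ for $T'\ne T$. The function $\beta$ does not depend on the base policy, and $V_T\ge\min\{\sqrt{KT},T\}/20$ by \cite{auer2002}.
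\end{IEEEproof}

\subsection{A Potential for the Divergence from a Mixture}
For distributions $P,Q$ and $\alpha\in[0,1]$, define the mixture
\begin{align}
R^\alpha=\alpha Q+(1-\alpha)P.
\end{align}
The $(\alpha_1,\alpha_2)$-JS divergence of \cite{jose2020} is $\alpha_2\KL(P\|R^{\alpha_1})+(1-\alpha_2)\KL(Q\|R^{\alpha_1})$. We work with its constituent $\KL(P\|R^\alpha)$, which is finite for $\alpha<1$ whatever the supports. It is the decrement of the function
\begin{align}
\psi(x,v)=x\log(1+v/x),\qquad\psi(0,v)=0.
\end{align}
Indeed, let $P,Q$ be distributions on a finite set, let $x>0$ and $v\ge0$, and put $\alpha=v/(x+v)$. Since $xP+vQ=(x+v)R^\alpha$, we have
\begin{align}
\psi(x,v)-\sum_y\psi\bigl(xP(y),vQ(y)\bigr)=x\KL(P\|R^\alpha).\label{eq:identity}
\end{align}

As the perspective of $\log(1+v)$, the function $\psi$ is concave and homogeneous of degree one on $[0,\infty)^2$, and hence superadditive. It is also continuous and nondecreasing in $v$. For $M\ge1$ it satisfies
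\begin{align}
0\le\psi(x,v)\le v,\quad\psi(x,Mv)\le\psi(x,v)+x\log M.\label{eq:psi}
\end{align}

\subsection{Construction of the Policy}\label{sec:policy}
\emph{Epochs.} Epoch $n\ge0$ consists of the rounds $t_n\le t<t_{n+1}$, where $t_0=1$ and the other times are fixed in \eqref{eq:times} below. Its resolution is $\epsilon_n=2^{-n-4}$. We drop the index $n$ when the epoch is clear. The policy rounds each observed reward at random to an adjacent point of the grid $\{0,\epsilon,2\epsilon,\dots,1\}$, so as to preserve its mean. A \textit{grid tuple} is a tuple $P=(P_1,\dots,P_K)$ of distributions on this grid.

\emph{Cells.} Equip $\Theta$ with the metric $\max_ad_{\rm W}(\nu_a,\nu'_a)$, where $d_{\rm W}$ is the 1-Wasserstein distance, and $\Gscr$ with the maximum norm. Both spaces are compact. For each $n\ge1$, we can therefore fix a finite partition of the labels, refining the previous one, such that each part
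\begin{itemize}
\item lies in $\Theta$ or in $\Gscr$, and has diameter at most $\epsilon_n$;
\item has the same set $\{a:\Delta_a=0\}$ for all its labels;
\item consists either only of labels whose positive gaps are all at least $20\epsilon_n$, or only of other labels.
\end{itemize}
Parts of the first kind in the last item are the \textit{regular cells} of epoch $n$. For a regular cell $c$, let $O(c)$ be its set of optimal arms, and let $B(c)=\min O(c)$. We add $K$ \textit{wild cells}, one with $B(c)=b$ for each arm $b$. A wild cell stands for an arbitrary environment in which the learner is compared with arm $B(c)$. Epoch $0$ has wild cells only.

Each cell $c$ has a compact convex set $\Pscr_c$ of grid tuples. For a wild cell, this is the set of all grid tuples. For $c\subseteq\Theta$, it is the closed convex hull of the rounded versions of the tuples $\nu\in c$. For $c\subseteq\Gscr$, it is the closed convex hull of the grid tuples whose gap vector lies in $c$.

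Each cell $c$ of epoch $n\ge1$ has a parent $\pa(c)$ in epoch $n-1$. This is the regular cell containing $c$ if there is one, and otherwise the wild cell of arm $B(c)$. In both cases $B(\pa(c))=B(c)$. Within an epoch, $N\ge K$ denotes the number of cells, $\Wscr$ the set of wild cells, and $\Bscr_b$ the set of all cells with $B(c)=b$.

\emph{Potential.} For $0<r<\Delta_b/2$, define
\begin{align*}
\Kscr_b(\nu,r)&=\inf_{\substack{d_{\rm W}(P,\nu_b)\le r\\ m(R)\ge\mu^*-r}}\KL(P\|R),&&\nu\in\Theta,\\
\Kscr_b(\Delta,r)&=2(\Delta_b-r)^2,&&\Delta\in\Gscr.
\end{align*}
For a regular cell $c$ and an arm $b\notin O(c)$, set
\begin{align}
k_{c,b}=\sup_{\sigma\in c}k_b(\sigma,9\epsilon),\quad k_b(\sigma,r)=\frac{\Delta_b+r}{\Kscr_b(\sigma,r)}.
\end{align}
For a round $t$ of an epoch $n\ge1$, let $L=8N/\epsilon^3$ and $M_t=3Nt/\epsilon^2$. For a vector $x\ge0$ indexed by the cells, write $x(E)=\sum_{c\in E}x_c$ and $|x|=\sum_cx_c$, and define
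\begin{align}
\Phi_t(x)&=L\sum_c\psi\bigl(x_c,|x|-x_c\bigr)+L\sum_c\psi\bigl(x(\Wscr),M_tx_c\bigr)\nonumber\\
&\quad+\sum_{c\notin\Wscr}\ \sum_{b\notin O(c)}k_{c,b}\,\psi\bigl(x_c,M_tx(\Bscr_b)\bigr).\label{eq:Phi}
\end{align}
In epoch $0$ we set $\Phi_t=0$. The first sum in \eqref{eq:Phi} is an entropy, whose decrement is the ordinary JS divergence among the cells; it does not grow within an epoch. The second sum grows with $t$ only in proportion to the weight of the wild cells, and accounts for the term $g(T)$. The third sum gives the constant $\Gamma$.

\emph{Accounts.} The policy keeps one account $z_c$ for each cell. The vector of accounts is kept in the convex set
\begin{align}
\Zscr_t=\{z:\langle z,x\rangle\ge\Phi_t(x)\mbox{ for all }x\ge0\},
\end{align}
whose elements are nonnegative because $\Phi_t\ge0$. Define the rates $\rho_c=LN$ for wild cells and $\rho_c=\sum_{b\notin O(c)}k_{c,b}$ for regular cells. Each round $t$ of an epoch $n\ge1$ starts with a \textit{deposit}. If $t>t_n$, it is $z_c\leftarrow z_c+\gamma_t(c)$, with
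\begin{align}
\gamma_t(c)=\rho_c\log\frac t{t-1}.\label{eq:dep1}
\end{align}
If $t=t_n$, it is $z_c\leftarrow z_{\pa(c)}+\gamma_t(c)$, with
\begin{align}
\gamma_t(c)=C_n\bigl(1+\mathbb{I}\{\pa(c)\mbox{ is wild}\}\log t_n\bigr).\label{eq:dep2}
\end{align}
\begin{lemma}\label{lem:deposit}
There are constants $C_n\ge LN$, which do not depend on the times $t_1,t_2,\dots$, such that the deposit in round $t$ maps $\Zscr_{t-1}$ into $\Zscr_t$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:coeff}.
\end{IEEEproof}

Put $\bar C_n=C_1+\dots+C_n$. We now fix $3\le t_1<t_2<\cdots$ so that
\begin{align}
n\bar C_n\le\log t_n,\quad3\bar C_n\log T\le g(T)\ \mbox{ for all }T\ge t_n.\label{eq:times}
\end{align}

\emph{Choice of the arm.} Let $p$ be the distribution of the arm that the base policy will suggest in round $t$. Our policy redirects the suggestion through a random map $\phi:[K]\to[K]$ with distribution $q$, so that arm $a$ is played with probability $u_a=\sum_\phi q(\phi)p(\phi^{-1}(a))$. For a grid tuple $P$, define the loss of cell $c$ as
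\begin{align*}
\ell_c(q,P)=m(P_{B(c)})-
\begin{cases}
\sum_\phi q(\phi)\,m(P_{\phi(B(c))}),&c\in\Wscr,\\
\sum_au_a\,m(P_a),&c\notin\Wscr.
\end{cases}
\end{align*}
A regular cell is thus charged its full regret. A wild cell is charged only for the redirection of its own arm, and the rest of its regret is left to the base policy.
\begin{lemma}\label{lem:feasible}
For every $t\ge t_1$, $z\in\Zscr_t$ and $p$, there are a distribution $q$ and vectors $z'(a,y)\in\Zscr_t$, indexed by arms $a$ and grid points $y$, such that
\begin{align}
\ell_c(q,P)+\sum_{a,y}u_aP_a(y)z'_c(a,y)\le z_c+\frac{2\epsilon}t\label{eq:program}
\end{align}
for all cells $c$ and all $P\in\Pscr_c$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:feasible}.
\end{IEEEproof}

In the variables $q$ and $u_az'(a,y)$, the conditions of Lemma~\ref{lem:feasible} form a finite-dimensional convex program. The policy $\pi$ starts from $z=0$, and performs the following steps in round $t\ge t_1$.
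\begin{enumerate}
\item Make the deposit, and select a solution $(q,z')$ of \eqref{eq:program} by a fixed rule.
\item Draw $\phi_t\sim q$ and $\hat A_t\sim p$ independently, and play $A_t=\phi_t(\hat A_t)$.
\item Round the observed reward to $y$, and report $y$ to the base policy as the reward of $\hat A_t$.
\item Set $z\leftarrow z'(A_t,y)$.
\end{enumerate}
In epoch $0$, it performs only steps 2 and 3, with $\phi_t$ the identity. Lemmas~\ref{lem:deposit} and \ref{lem:feasible} show by induction that $\pi$ is well defined.

\section{Example}
In this section, we consider two Bernoulli arms with means $\mu_1>\mu_2$ and gap $\Delta=\mu_1-\mu_2$. In this case $\Kinf$ is the binary KL divergence, so that
\begin{align*}
\Gamma(\nu)=\frac{\Delta}{\mu_2\log\frac{\mu_2}{\mu_1}+(1-\mu_2)\log\frac{1-\mu_2}{1-\mu_1}}.
\end{align*}
Table~\ref{tab:example} compares this constant with the leading coefficient $1/\Delta$ of the bound in \cite{zimmert2021}. The ratio is close to two for means near $1/2$, and is unbounded near the ends of the interval. When $\mu_1=1$, Theorem~\ref{thm:main} gives regret $o(\log T)$.

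\begin{table}[h]
\centering
\caption{Coefficient of $\log T$ in the regret bounds}\label{tab:example}
\begin{tabular}{ccc}
\hline
$(\mu_1,\mu_2)$&$1/\Delta$ \cite{zimmert2021}&$\Gamma(\nu)$ (Theorem~\ref{thm:main})\\
\hline
$(0.6,0.5)$&$10$&$4.90$\\
$(0.02,0.01)$&$100$&$3.21$\\
$(0.99,0.9)$&$11.1$&$0.62$\\
$(1,0.9)$&$10$&$0$\\
\hline
\end{tabular}
\end{table}

The first row also illustrates the role of the mixing weight. Suppose that a regular cell of weight $1-v$ predicts $P={\rm Bern}(1/2)$ for arm $2$, while a wild cell of small weight $v$ predicts $Q=\delta_1$. By \eqref{eq:identity}, playing arm $2$ decreases $\psi(1-v,Mv)$ by
\begin{align*}
-\frac{1-v}2\log(1-\alpha^2),\qquad\alpha=\frac{Mv}{1-v+Mv}.
\end{align*}
The ordinary JS weight, $M=1$, gives a decrement of order $v^2$, too small to pay for the gap $\Delta$. The KL divergence, $\alpha=1$, is infinite and cannot be the decrement of a finite nonnegative potential. With $M$ of order $t$, the decrement is bounded away from zero until $v$ falls to order $1/t$, while the potential is at most $\log t+O(1)$.

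\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\tilde Y_t$ be obtained by rounding all coordinates of $Y_t$, of which the policy uses only $\tilde Y_{t,A_t}$. Rounding is unbiased, so the regret can be computed with $\tilde Y_t$ in place of $Y_t$. Below, ``the past'' includes all earlier draws of the environment and of the policy, and $n(t)$ is the epoch of round $t$.

Consider cells $c_0,c_1,\dots$ with $c_{n-1}=\pa(c_n)$, and let $B$ be their common arm $B(c_n)$. Suppose that, in every round $t$, the tuple of conditional distributions of $\tilde Y_{t,1},\dots,\tilde Y_{t,K}$ given the past lies in $\Pscr_{c_{n(t)}}$. Define
\begin{align*}
\ell_t=\begin{cases}
\tilde Y_{t,B}-\tilde Y_{t,\phi_t(B)},&c_{n(t)}\mbox{ wild},\\
\tilde Y_{t,B}-\tilde Y_{t,A_t},&c_{n(t)}\mbox{ regular},
\end{cases}
\end{align*}
and let $Z_t$ be the account of $c_{n(t)}$ at the end of round $t$. It takes finitely many values. Given the past, $\phi_t$, $\hat A_t$ and $\tilde Y_t$ are independent. Hence \eqref{eq:program} gives, for $t\ge t_1$,
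\begin{align*}
\Ebb[\ell_t+Z_t]\le\Ebb[Z_{t-1}]+\gamma_t(c_{n(t)})+2\epsilon_{n(t)}/t.
\end{align*}
Since $Z_{t_1-1}=0$, $Z_T\ge0$, and $\ell_t=0$ in epoch $0$, summing yields
\begin{align}
\Ebb\biggl[\sum_{t=1}^T\ell_t\biggr]\le\sum_{t=t_1}^T\biggl(\gamma_t(c_{n(t)})+\frac{2\epsilon_{n(t)}}t\biggr).\label{eq:telescope}
\end{align}

\emph{Arbitrary environments.} Fix an arm $B$, and let each $c_n$ be its wild cell. The right-hand side of \eqref{eq:telescope} is zero if $T<t_1$. Otherwise, let $n=n(T)$. By \eqref{eq:dep1} and \eqref{eq:dep2}, the deposits of an epoch $i\le n$ sum to at most $C_i(1+\log T)$. The terms $2\epsilon_{n(t)}/t$ sum to at most $\log T$. The right-hand side is therefore at most $3\bar C_n\log T\le g(T)$.

Put $Y'_{t,a}=\tilde Y_{t,\phi_t(a)}$. Then
\begin{align}
\tilde Y_{t,B}-\tilde Y_{t,A_t}=\ell_t+\bigl(Y'_{t,B}-Y'_{t,\hat A_t}\bigr).\label{eq:split}
\end{align}
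The base policy has observed exactly $(\hat A_s,Y'_{s,\hat A_s})_{s<t}$. Given the past, $\hat A_t$ has the distribution prescribed by $\pi_0$ and is independent of $Y'_t$. The same then holds given only $(\hat A_s,Y'_s)_{s<t}$. Consequently, the conditional distributions of the vectors $Y'_t$ define an environment against which $\pi_0$ is playing. By Assumption~\ref{assum:base}, the last term of \eqref{eq:split} has expected sum at most $U(T)$. This proves \eqref{eq:adv}.

\emph{Labeled environments.} Let $e$ have label $\sigma$, and let $B$ be its optimal arm of smallest index. Let $n_0\ge1$ be the first epoch in which $\sigma$ lies in a regular cell. Take $c_n$ to be the regular cell containing $\sigma$ for $n\ge n_0$, and the wild cell of $B$ for $n<n_0$. By the definition of $\Pscr_c$, the bound \eqref{eq:telescope} applies. The variable $\ell_t$ equals $\tilde Y_{t,B}-\tilde Y_{t,A_t}$ for $t\ge t_{n_0}$, and differs from it by at most one before. Thus \eqref{eq:sto} holds if $\beta(\sigma,T)$ is defined as $t_{n_0}$ plus the right-hand side of \eqref{eq:telescope}. This definition does not involve $\pi_0$.

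For $T>t_{n_0}$, using $1/t\le\log(t/(t-1))$, we obtain
\begin{align*}
\beta(\sigma,T)&\le\beta(\sigma,t_{n_0})+\bar C_{n(T)}\\
&\quad+\sum_{t=t_{n_0}+1}^T\bigl(\rho_{c_{n(t)}}+2\epsilon_{n(t)}\bigr)\log\frac t{t-1}.
\end{align*}
Here we used that $c_n$ has a regular parent for $n>n_0$, so that the logarithm in \eqref{eq:dep2} is absent. By \eqref{eq:times}, we have $\bar C_{n(T)}\le(\log T)/n(T)=o(\log T)$. Part (c) of the following lemma now gives \eqref{eq:beta}.

\begin{lemma}\label{lem:coeff}
Let $c$ be a regular cell.
\begin{enumerate}
\item[(a)] For $b\notin O(c)$, we have $0<k_{c,b}<\infty$. If $\pa(c)$ is regular, then $k_{c,b}\le k_{\pa(c),b}$.
\item[(b)] Let $P\in\Pscr_c$ and $d_b=m(P_{B(c)})-m(P_b)$. If $b\in O(c)$, then $d_b=0$. If $b\notin O(c)$, then $d_b\ge20\epsilon$, and every $R$ with $m(R)\ge m(P_{B(c)})-5\epsilon$ satisfies
\begin{align}
k_{c,b}\,\KL(P_b\|R)\ge d_b+7\epsilon.\label{eq:price}
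\end{align}
\item[(c)] If $c_n$ is the regular cell of epoch $n$ containing a fixed label $\sigma$, then $\limsup_n\rho_{c_n}\le\Gamma(\sigma)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:coeff}.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:feasible}}\label{app:feasible}
We use the following case of Sion's theorem \cite{sion1958}. If $H$ is affine in each of two arguments that range over convex subsets of Euclidean spaces, and the second set is compact, then $\inf_1\sup_2H=\sup_2\inf_1H$.

Let $x$ be a probability vector on the cells, and let $P_c\in\Pscr_c$ for each $c$. Define the vectors $x^{a,y}=(x_cP_{c,a}(y))_c$, and
\begin{align*}
H=\sum_cx_c\ell_c(q,P_c)+\sum_{a,y}\langle u_az'(a,y),x^{a,y}\rangle-\langle z,x\rangle.
\end{align*}
This is affine in $(q,(u_az'(a,y))_{a,y})$, which ranges over a convex set because $\Zscr_t$ is convex and $u_a$ is linear in $q$. It is also affine in $(x_c,x_cP_c)_c$, which ranges over a compact convex set. It therefore suffices to show that $\inf_{q,z'}H\le\epsilon/t$ for every fixed $x$ and $(P_c)$. Sion's theorem then provides one pair $(q,z')$ with $H\le2\epsilon/t$ for all $x$ and $(P_c)$, and taking $x$ to be a unit vector gives \eqref{eq:program}.

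We first note that
\begin{align}
\inf_{z'\in\Zscr_t}\langle z',\xi\rangle=\Phi_t(\xi)\quad\mbox{for all }\xi\ge0.\label{eq:dual}
\end{align}
The inequality $\ge$ holds by definition. For the converse, let $\eta>0$ and $z'=\nabla\Phi_t(\xi+\eta\mathbf 1)$. Concavity and homogeneity give $z'\in\Zscr_t$ and $\langle z',\xi\rangle\le\langle z',\xi+\eta\mathbf 1\rangle=\Phi_t(\xi+\eta\mathbf 1)$, which tends to $\Phi_t(\xi)$ as $\eta\to0$.

Define the \textit{information} of arm $a$ as
\begin{align}
J_a=\Phi_t(x)-\sum_y\Phi_t(x^{a,y}).
\end{align}
It is nonnegative by \eqref{eq:identity}. From \eqref{eq:dual} and $\langle z,x\rangle\ge\Phi_t(x)$, we get
\begin{align}
\inf_{z'}H\le\sum_cx_c\ell_c(q,P_c)-\sum_au_aJ_a.\label{eq:H}
\end{align}

Write $m_{c,a}=m(P_{c,a})$ and $m_a=\sum_cx_cm_{c,a}$. Let $a_0$ attain $m^*=\max_am_a$, and put
\begin{align*}
S=\{a:m_a\ge m^*-2\epsilon\}.
\end{align*}
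Let $\phi^0$ be the map that fixes every arm of $S$ and sends all other arms to $a_0$. Define
\begin{align*}
\kappa_a&=\sum_cx_c(m_{c,B(c)}-m_{c,a}),\\
\kappa^0_a&=\sum_{c\notin\Wscr}x_c(m_{c,B(c)}-m_{c,a})\\
&\quad+\sum_{c\in\Wscr}x_c(m_{c,B(c)}-m_{c,\phi^0(B(c))}).
\end{align*}
If $J_a\ge\kappa_a$ for some arm $a$, let $q$ be concentrated on the constant map with value $a$. The right-hand side of \eqref{eq:H} is then $\kappa_a-J_a\le0$. Otherwise, let $q$ be concentrated on $\phi^0$. Then $u$ is supported on $S$, and the right-hand side of \eqref{eq:H} is at most $\sum_{a\in S}u_a\kappa^0_a$. The next lemma completes the proof.

\begin{lemma}\label{lem:onestep}
If $J_a<\kappa_a$ for every arm $a$, then $\kappa^0_a\le\epsilon/t$ for every $a\in S$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:onestep}.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:onestep}}\label{app:onestep}
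Cells and sets of cells of weight zero contribute nothing below, and are omitted. For a set $E$ of cells, let
\begin{align*}
P_{E,a}=\frac1{x(E)}\sum_{c\in E}x_cP_{c,a},\qquad m_{E,a}=m(P_{E,a}).
\end{align*}
Every term of \eqref{eq:Phi} is a positive multiple of some $\psi(x(E),Mx(F))$. By \eqref{eq:identity}, it contributes to $J_a$ the same multiple of
\begin{align}
x(E)\,\KL\bigl(P_{E,a}\,\|\,\alpha P_{F,a}+(1-\alpha)P_{E,a}\bigr),\label{eq:contribution}
\end{align}
where $\alpha=Mx(F)/(x(E)+Mx(F))$. Put $\tau=\epsilon/(3Nt)$. Since $M_t\tau=1/\epsilon$,
\begin{align}
M=M_t\mbox{ and }x(F)\ge\tau\quad\Longrightarrow\quad\alpha\ge1-\epsilon.\label{eq:alpha}
\end{align}
We use Pinsker's inequality in the form $\KL(P\|R)\ge2(m(P)-m(R))^2$.

\emph{Two lower bounds on the information.} Say that a cell $c$ \textit{deviates on arm} $a$ if $|m_{c,a}-m_a|>\epsilon$. Call it \textit{typical} if it deviates on no arm. For the terms in the first sum of \eqref{eq:Phi}, the mixture in \eqref{eq:contribution} has mean $m_a$. This sum therefore contributes to $J_a$ at least
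\begin{align}
2L\sum_cx_c(m_{c,a}-m_a)^2.\label{eq:variance}
\end{align}
Since $J_a<\kappa_a\le1$ for all $a$, the cells that are not typical have total weight at most $K/(2L\epsilon^2)\le\epsilon$.

Suppose now that $c$ deviates on $a$ and that $x_c\ge\tau$. One half of \eqref{eq:variance} is at least $Lx_c\epsilon^2$. By Jensen's inequality, the other half is at least $Lx(\Wscr)(m_{\Wscr,a}-m_a)^2$. By \eqref{eq:alpha} and $2(1-\epsilon)^2\ge1$, the term of $c$ in the second sum of \eqref{eq:Phi} contributes at least $Lx(\Wscr)(m_{\Wscr,a}-m_{c,a})^2$. The last two squares add up to at least $\epsilon^2/2$. Hence
\begin{align}
J_a\ge\frac{L\epsilon^2}2\bigl(x_c+x(\Wscr)\bigr)=\frac{4N}\epsilon\bigl(x_c+x(\Wscr)\bigr).\label{eq:probe}
\end{align}

We also record a consequence of Lemma~\ref{lem:coeff}(b). Suppose that $a\in S$, and that a regular cell $c$ deviates neither on $a$ nor on $B(c)$. Then $m_{c,B(c)}-m_{c,a}\le4\epsilon<20\epsilon$, and so
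\begin{align}
m_{c,B(c)}-m_{c,a}=0.\label{eq:zero}
\end{align}

\emph{Case 1: $x(\Wscr)\ge\epsilon$.} By \eqref{eq:probe} and $J_a<1$, every cell that is not typical has weight below $\tau$. Together, these cells contribute at most $N\tau$ to $\kappa^0_a$. For $a\in S$, a typical regular cell contributes zero by \eqref{eq:zero}. A wild cell with $B(c)\in S$ also contributes zero. For a typical wild cell with $B(c)=b\notin S$, we have
\begin{align*}
m_{c,b}-m_{c,a_0}\le m_b-m^*+2\epsilon<0.
\end{align*}
Thus $\kappa^0_a\le N\tau\le\epsilon/t$.

\emph{Case 2: $x(\Wscr)<\epsilon$.} The typical regular cells now have total weight at least $1-2\epsilon$. We first show that
\begin{align}
x(\Bscr_b)\bigl(m_{\Bscr_b,b}-m^*+3\epsilon\bigr)\le2\tau\quad\mbox{for all }b\notin S.\label{eq:pool}
\end{align}
If this fails for some $b\notin S$, then $x(\Bscr_b)\ge\tau$ and $m_{\Bscr_b,b}\ge m^*-3\epsilon$. Let $c$ be a typical regular cell. We have
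\begin{align*}
m_{c,B(c)}-m_{c,b}\ge m_{c,a_0}-m_{c,b}\ge m^*-m_b-2\epsilon>0,
\end{align*}
so $b\notin O(c)$, and the third sum of \eqref{eq:Phi} contains a term for $(c,b)$. By \eqref{eq:alpha}, the mixture in its contribution to $J_b$ has mean at least
\begin{align*}
m_{\Bscr_b,b}-\epsilon\ge m^*-4\epsilon\ge m_{c,B(c)}-5\epsilon.
\end{align*}
By \eqref{eq:price}, this contribution is at least $x_c(m^*-m_b+5\epsilon)$. Summing over the typical regular cells, and using $10\epsilon\le1$, gives
\begin{align*}
J_b\ge(1-2\epsilon)(m^*-m_b+5\epsilon)\ge m^*-m_b+2\epsilon.
\end{align*}
On the other hand, typical cells have $m_{c,B(c)}\le m^*+\epsilon$, and the other cells have total weight at most $\epsilon$. Hence $\kappa_b\le m^*+2\epsilon-m_b\le J_b$. This contradiction proves \eqref{eq:pool}.

Let $\delta$ be the total weight of the cells that deviate on some arm of $S$, and fix $a\in S$. Both $\kappa_a$ and $\kappa^0_a$ have the form $\sum_cx_c(m_{c,B(c)}-m_{c,a(c)})$, with every $a(c)\in S$. The part of this sum over the cells with $B(c)\notin S$ equals
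\begin{align*}
&\sum_{b\notin S}x(\Bscr_b)\bigl(m_{\Bscr_b,b}-m^*+3\epsilon\bigr)\\
&\qquad+\sum_{c:B(c)\notin S}x_c\bigl(m^*-3\epsilon-m_{c,a(c)}\bigr).
\end{align*}
The first sum is at most $2K\tau$ by \eqref{eq:pool}. A term of the second sum is at most $x_c$, and is nonpositive unless $c$ deviates on an arm of $S$.

Next consider a cell with $B(c)\in S$. If it is regular, its term is at most $x_c$, and vanishes by \eqref{eq:zero} unless $c$ deviates on an arm of $S$. If it is wild, its term is zero in $\kappa^0_a$ and at most $x_c$ in $\kappa_a$. Altogether, for every $a\in S$,
\begin{align}
\kappa^0_a\le2K\tau+\delta,\qquad\kappa_a\le2K\tau+\delta+x(\Wscr).\label{eq:kappa}
\end{align}

Suppose that $\delta>N\tau$. Then some cell $c$ with $x_c\ge\delta/N>\tau$ deviates on some $a\in S$. Since $K\le N$, \eqref{eq:probe} and \eqref{eq:kappa} give
\begin{align*}
J_a\ge4\delta+x(\Wscr)\ge\kappa_a,
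\end{align*}
a contradiction. Hence $\delta\le N\tau$, and \eqref{eq:kappa} yields $\kappa^0_a\le3N\tau=\epsilon/t$.

\section{Proofs of Lemmas~\ref{lem:coeff} and \ref{lem:deposit}}\label{app:coeff}
\emph{Lemma~\ref{lem:coeff}(a).} For $\nu\in\Theta$, Pinsker's inequality gives $\Kscr_b(\nu,r)\ge2(\Delta_b-2r)^2$. The choice $P=\nu_b$, $R=r\nu_b+(1-r)\delta_1$ gives $\Kscr_b(\nu,r)\le\log(1/r)$. Since $\Delta_b\ge20\epsilon$ on $c$, labels of both kinds satisfy $8\epsilon^2\le\Kscr_b(\sigma,9\epsilon)<\infty$. Thus $0<k_{c,b}<\infty$. The comparison with the parent holds because $c\subseteq\pa(c)$ and $k_b(\sigma,r)$ is increasing in $r$.

\emph{Lemma~\ref{lem:coeff}(b).} The statements on $d_b$ are linear constraints that hold for the tuples generating $\Pscr_c$. They therefore hold on $\Pscr_c$. To prove \eqref{eq:price}, fix any $\sigma\in c$.

Suppose that $\sigma=\nu\in\Theta$. The cell has diameter at most $\epsilon$, rounding preserves means and moves a distribution by at most $\epsilon$ in $d_{\rm W}$, and $d_{\rm W}$-balls are closed and convex. Hence $d_{\rm W}(P_b,\nu_b)\le2\epsilon$, and $|m(P_a)-m(\nu_a)|\le\epsilon$ for all $a$. It follows that $m(R)\ge\mu^*-6\epsilon$ and $d_b\le\Delta_b+2\epsilon$.

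Suppose instead that $\sigma=\Delta\in\Gscr$. Then $|d_b-\Delta_b|\le\epsilon$, so $m(R)-m(P_b)\ge\Delta_b-6\epsilon$, and Pinsker's inequality applies.

In both cases $\KL(P_b\|R)\ge\Kscr_b(\sigma,9\epsilon)$. Therefore
\begin{align*}
k_{c,b}\KL(P_b\|R)\ge\Delta_b+9\epsilon\ge d_b+7\epsilon.
\end{align*}

\emph{Lemma~\ref{lem:coeff}(c).} For large $n$, the diameter bound gives $k_{c_n,b}\le k_b(\sigma,11\epsilon_n)$. For $\sigma\in\Gscr$, the right-hand side tends to $1/(2\Delta_b)$. For $\sigma=\nu\in\Theta$, it suffices to show that
\begin{align*}
\lim_{r\downarrow0}\Kscr_b(\nu,r)\ge\Kinf(\nu_b,\mu^*).
\end{align*}
Take $r_j\downarrow0$, and feasible pairs $(P_j,R_j)$ with $\KL(P_j\|R_j)\le\Kscr_b(\nu,r_j)+r_j$. Then $P_j\to\nu_b$ weakly. Along a subsequence, $R_j$ converges weakly to some $R$ with $m(R)\ge\mu^*$. The KL divergence is jointly lower semicontinuous under weak convergence \cite{posner1975}. The limit is thus at least $\KL(\nu_b\|R)\ge\Kinf(\nu_b,\mu^*)$.

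\emph{Lemma~\ref{lem:deposit}.} If $t>t_n$, then $M_t/M_{t-1}=t/(t-1)$. Applying \eqref{eq:psi} to the last two sums of \eqref{eq:Phi} gives $\Phi_t(x)\le\Phi_{t-1}(x)+\langle\gamma_t,x\rangle$, as required.

Let $t=t_n$. For a vector $x$ on the cells of epoch $n$, define $\bar x$ on the cells of epoch $n-1$ by $\bar x_{c'}=\sum_{c:\pa(c)=c'}x_c$. It suffices to show that
\begin{align}
\Phi_t(x)\le\Phi_{t-1}(\bar x)+\langle\gamma_t,x\rangle,\label{eq:refine}
\end{align}
since $\Phi_{t-1}(\bar x)\le\sum_cz_{\pa(c)}x_c$ for $z\in\Zscr_{t-1}$. By homogeneity, we may take $|x|=1$. Write $M_t=\Lambda t$, where $\Lambda=3N/\epsilon^2$.

By \eqref{eq:psi}, the first sum of \eqref{eq:Phi} is at most $LN$, and the second is at most $LNx(\Wscr)\log t+L\Lambda$. A term of the third sum whose cell $c$ has a wild parent is at most $k_{c,b}(x_c\log t+\Lambda)$.

Consider finally the cells with a given regular parent $c'$, and an arm $b\notin O(c')$. Put $v=x(\Bscr_b)=\bar x(\Bscr_b)$. There are at most $N$ such cells, and $M_t\le2\Lambda M_{t-1}$. Lemma~\ref{lem:coeff}(a), superadditivity and \eqref{eq:psi} give
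\begin{align*}
&\sum_{c:\pa(c)=c'}k_{c,b}\,\psi(x_c,M_tv)\le k_{c',b}\,\psi(\bar x_{c'},NM_tv)\\
&\qquad\le k_{c',b}\,\psi(\bar x_{c'},M_{t-1}v)+k_{c',b}\log(2N\Lambda).
\end{align*}
Summed over $c'$ and $b$, the first terms on the right form the third sum of $\Phi_{t-1}(\bar x)$.

Every remaining term is either a constant, or a constant times $x_c\log t$ for a cell $c$ with a wild parent. These constants are determined by the partitions of epochs $n-1$ and $n$. Hence \eqref{eq:refine} holds for a sufficiently large $C_n$ that does not depend on the times $t_1,t_2,\dots$.

\end{document}
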